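# A Short Proof of the Reduction from Dice to Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a population of $n$-faceted dice lies on an unknown line in the probability simplex, and that each sampled die is rolled only twice. Rabani, Schulman and Swamy showed that a nearly linear number of such samples reduces the task of learning the population to that of learning a mixture of coins. Their argument and its successors rest on spectral bounds for random matrices.

We give a short proof that uses no eigenvalues and treats rare and frequent faces alike. The direction of the line is obtained by multiplying the empirical covariance matrix by one vector of signs. The only results we quote are Hoeffding's inequality and the polynomial time solvability of linear and semidefinite programs. For transportation error $W$ the proof needs $O(n/W^4)$ dice, with no logarithmic factors and no dependence on the parameters of the mixture.

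## 1 Introduction

**Problem statement.** A *die* is a point $x$ of the simplex $\Delta_n$ of probability distributions on $[n]$, where $n\ge 2$. A *coin* is a point of $[0,1]$, its probability of heads. A mixture of dice is a probability measure $\boldsymbol\theta$ on $\Delta_n$. We call it *collinear* if all of its dice have the form $ap+(1-a)q$ for two fixed, unknown distributions $p,q$. Its support may be finite or infinite. The learner never sees a die drawn from $\boldsymbol\theta$, only the outcomes of a few independent rolls of it.

Rabani, Schulman and Swamy [13] posed the problem of learning $\boldsymbol\theta$ from such data. Their main result [13, Theorem 1.3] is that two rolls per die suffice to find a labeling of the faces as heads and tails that loses almost nothing: any estimate of the resulting mixture of coins can be turned into a nearly equally good estimate of $\boldsymbol\theta$. This is the theorem that we reprove.

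**Motivation.** The obstacle is that a pair of rolls has $n^2$ possible outcomes, while the sample size is close to $n$. The proof in [13] sorts the faces into dyadic classes by probability and takes a second, Poissonized sample. It then applies eigenvalue concentration theorems [1, 18] within each class, computes one eigenvector per class, and reconciles the signs of these eigenvectors.

The extensions to mixtures of higher dimension [14, 12] also rely on [18], together with perturbation bounds for eigenspaces. In [14] the classes are replaced by a preprocessing step that deletes rare faces and splits frequent ones. Later work on the moment problem [5, 4] invokes these reductions. A related literature estimates low-rank probability matrices and tensors in $\ell_1$ [9, 10, 3, 16]. There, sample sizes linear in $n$ are already known [9, 10], by longer spectral arguments.

One can shorten the spectral route by quoting a matrix Bernstein inequality [17]. One must still rescale the faces and analyze a perturbed eigenvector, and the central estimate is then left to the quoted theorem. These steps arise because the noise is measured in a Euclidean norm, whereas the goal is stated in $\ell_1$. We measure the noise in the $\ell_\infty\to\ell_1$ norm, and they are no longer needed.

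**Performance measures.** The distance between coins $s,t$ is $|s-t|$, and the distance between dice is $d(x,x')=\frac12\|x-x'\|_1$. In either space, the transportation distance $\mathrm{Tran}$ between two mixtures is the infimum of the expected distance over all their couplings. A map applied to a measure denotes the image measure.

A pair $p,q\in\Delta_n$ labels the faces in $H=\{i:q_i>p_i\}$ as heads and those with $q_i<p_i$ as tails. In [13], rolls of the remaining faces are discarded. Our output will be *tie-free*, meaning that $p_i\ne q_i$ for every $i$. No roll is then discarded, and the die $x$ becomes the coin
$$\psi_{p,q}(x)=\sum_{i\in H}x_i .$$
This map is affine and $\psi_{p,q}(q)-\psi_{p,q}(p)=d(p,q)$. It is therefore an isometry from the segment $[p,q]$ onto a subinterval of $[0,1]$. The map $\psi_{p,q}^{-1}:[0,1]\to[p,q]$ moves a coin to the nearest point of this subinterval and then inverts the isometry.

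**Our results.** We prove the reduction in the following form.

**Theorem 1.1.** *There are an absolute constant $c$ and a randomized polynomial time algorithm with the following guarantee. Its input consists of $W,\delta\in(0,1)$ and two rolls of each of*
$$m\ \ge\ c\,W^{-4}\bigl(n+\ln(1/\delta)\bigr)$$
*dice drawn independently from a collinear mixture $\boldsymbol\theta$. With probability at least $1-\delta$, it returns a tie-free pair $\tilde p,\tilde q\in\Delta_n$ such that all probability measures $\vartheta$ on $[0,1]$ satisfy*
$$\mathrm{Tran}\bigl(\boldsymbol\theta,\psi^{-1}_{\tilde p,\tilde q}(\vartheta)\bigr)\ \le\ \mathrm{Tran}\bigl(\psi_{\tilde p,\tilde q}(\boldsymbol\theta),\vartheta\bigr)+W .$$

Taking $\delta=e^{-n}$ gives [13, Theorem 1.3], with $O(n/W^4)$ dice in place of $(1/W)^{O(1)}\,n\log^{O(1)}n$. As usual, the algorithm may do real arithmetic and draw uniform and Gaussian variables. The algorithms for coin mixtures in [13] are separate results, to be run after the reduction, and we do not use them.

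The closest precedent for our method is the work of Guédon and Vershynin [7] on community detection. They control a sparse random matrix in the $\ell_\infty\to\ell_1$ norm by a union bound and then apply Grothendieck's inequality. Our Lemma 3.1 is the same union bound. Lemma 3.2 is due to Alon and Naor [2], following Rietz [15], and we include its short proof. Jain and Orlitsky [11] used the search for a set of faces with excess variance in robust learning from batches. The plan of recovering the line from the covariance matrix comes from [13].

What we add is the passage from these tools to the theorem. One matrix–vector product already gives the direction of the line in $\ell_1$ (Lemma 3.3). A two-case argument then handles narrow mixtures, outlying dice and the boundary of the simplex together (Lemma 3.4).

**Organization.** Section 2 shows that it is enough to find a segment that is close to the dice on average. Section 3 finds such a segment. The two borrowed lemmas are proved in Appendix A.

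## 2 Dice and Coins

Turning a die into a coin and back fixes the segment $[p,q]$ and increases no distance. It therefore cannot move a die much if that die is near the segment. For $S\subseteq\mathbb R^n$, write $\mathrm{dist}(x,S)=\inf_{z\in S}\|x-z\|_1$. Note that this uses $\|\cdot\|_1$, which is twice $d$.

**Proposition 2.1.** *Let $p,q\in\Delta_n$ be tie-free and let $\psi=\psi_{p,q}$. For every mixture of dice $\boldsymbol\theta$ and every mixture of coins $\vartheta$,*
$$\mathrm{Tran}\bigl(\boldsymbol\theta,\psi^{-1}(\vartheta)\bigr)\le \mathrm{Tran}\bigl(\psi(\boldsymbol\theta),\vartheta\bigr)+\mathrm E_{x\sim\boldsymbol\theta}\bigl[\mathrm{dist}(x,[p,q])\bigr].$$

*Proof.* The map $\psi$ is 1-Lipschitz by the definition of total variation distance, and $\psi^{-1}$ is 1-Lipschitz by construction. Hence $R=\psi^{-1}\circ\psi$ is 1-Lipschitz. It fixes every $z\in[p,q]$, so for every such $z$ and every die $x$,
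$$d(x,R(x))\le d(x,z)+d(R(z),R(x))\le 2d(x,z)=\|x-z\|_1 .$$
Coupling $x$ with $R(x)$ gives $\mathrm{Tran}(\boldsymbol\theta,R(\boldsymbol\theta))\le \mathrm E[\mathrm{dist}(x,[p,q])]$. Applying $\psi^{-1}$ to couplings of $\psi(\boldsymbol\theta)$ and $\vartheta$ gives $\mathrm{Tran}(R(\boldsymbol\theta),\psi^{-1}(\vartheta))\le\mathrm{Tran}(\psi(\boldsymbol\theta),\vartheta)$. The triangle inequality completes the proof. ∎

**Remark:** The values of $\psi^{-1}$ outside $\psi([p,q])$ are not spelled out in [13]. The proof above applies to every 1-Lipschitz extension. In particular, Theorem 1.1 also holds if $\psi^{-1}$ continues along the line past $\tilde p$ and $\tilde q$.

## 3 Proof of Theorem 1.1

The covariance matrix of a collinear mixture has the form $vv^T$, so it sends every vector to a multiple of $v$. The sample is too small to estimate the entries of this matrix. It does estimate the product of the matrix with every vector of signs, because there are only $2^n$ of these. We pick a sign vector whose product is long, and use that product as the direction of the line.

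Let $x\sim\boldsymbol\theta$ and $r=\mathrm E[x]$. By collinearity we can write
$$x=r+Zv,\qquad \mathrm E[Z]=0,\quad \mathrm E[Z^2]=1,$$
with a fixed $v\in\mathbb R^n$ and a real random variable $Z$. (If $\boldsymbol\theta$ is a point mass, take $v=0$ and let $Z$ be a random sign.) Let $M_{ij}$ be the probability that a sampled die shows $i$ and then $j$. Then
$$M=\mathrm E[xx^T]=rr^T+vv^T,\qquad M\mathbf 1=r .$$
The only matrix norm we use is
$$\|A\|=\max_{y\in\{\pm1\}^n}\|Ay\|_1=\max_{s,y\in\{\pm1\}^n}s^TAy .$$
It satisfies $\|ab^T\|=\|a\|_1\|b\|_1$ for all $a,b\in\mathbb R^n$.

Put $\eta=W/6$ and $\epsilon=\eta^2/11$, so that $\epsilon\le\eta$. The algorithm has three steps.

1. Let $\tilde M_{ij}$ be the fraction of the sampled dice that showed $i$ and then $j$. Compute $\tilde r=\tilde M\mathbf 1\in\Delta_n$ and $\tilde C=\tilde M-\tilde r\tilde r^T$.

2. Find $y\in\{\pm1\}^n$ with $\|\tilde Cy\|_1\ge\frac15\|\tilde C\|$, and put $w=\tilde Cy$.

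3. Let
$$S=\{z\in\tilde r+\mathrm{Span}(w):\ \mathrm{dist}(z,\Delta_n)\le2\eta\}.$$
This set is compact and convex and contains $\tilde r$, so it is a segment $[z^-,z^+]$, possibly a single point. Output a tie-free pair $\tilde p,\tilde q\in\Delta_n$ with $\|\tilde p-z^-\|_1\le3\eta$ and $\|\tilde q-z^+\|_1\le3\eta$.

Step 3 consists of two linear programs. Minimize and maximize $t$ subject to $\|\tilde r+tw-x'\|_1\le2\eta$ and $x'\in\Delta_n$, and let $x^-,x^+$ be the corresponding values of $x'$. (If $w=0$, take $x^-=x^+=\tilde r$.) Put $\tilde p=x^-$ and $\tilde q=(1-\frac\eta2)x^++\frac\eta2\xi$, where $\xi$ is uniform in $\Delta_n$. This moves $x^+$ by at most $\eta$ in $\ell_1$ and almost surely leaves no ties.

Steps 1 and 2 are covered by the next two lemmas, which are proved in Appendix A.

**Lemma 3.1.** *If $m\ge18\epsilon^{-2}\bigl(n\ln4+\ln(2/\delta)\bigr)$, then with probability at least $1-\delta/2$,*
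$$\|\tilde r-r\|_1\le\epsilon\qquad\text{and}\qquad\|\tilde C-vv^T\|\le\epsilon. \tag{1}$$

**Lemma 3.2** ([2, 15]). *Given an $n\times n$ matrix $A$, one can find with probability at least $1-\delta/2$ a vector $y\in\{\pm1\}^n$ with $\|Ay\|_1\ge\frac15\|A\|$. The running time is polynomial in the size of $A$ and in $\ln(2/\delta)$.*

Since $\epsilon=W^2/396$, the sample size of Theorem 1.1 meets the requirement of Lemma 3.1 for a suitable absolute constant $c$, and the running time is polynomial in $m$. With probability at least $1-\delta$, Equation (1) holds and Step 2 succeeds. We assume both from now on.

The next lemma says that $w$ determines $v$ with an error inversely proportional to the length of $v$.

**Lemma 3.3.** *There is $u\in\mathrm{Span}(w)$ with $\|v\|_1\cdot\|v-u\|_1\le\eta^2$.*

*Proof.* Put $\sigma=\|v\|_1$ and $a=v^Ty$, and recall that $\eta^2=11\epsilon$. If $\sigma^2\le11\epsilon$, take $u=0$. Suppose that $\sigma^2>11\epsilon$. By Equation (1),
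$$\|w-av\|_1=\|(\tilde C-vv^T)y\|_1\le\epsilon .$$
Since $\|vv^T\|=\sigma^2$, it follows that
$$\sigma^2-\epsilon\ \le\ \|\tilde C\|\ \le\ 5\|w\|_1\ \le\ 5|a|\sigma+5\epsilon .$$
Thus $5|a|\sigma\ge\sigma^2-6\epsilon>\frac5{11}\sigma^2$, so $|a|>\sigma/11$. The vector $u=w/a$ then satisfies $\sigma\|v-u\|_1\le\sigma\epsilon/|a|\le11\epsilon$. ∎

**Lemma 3.4.** *Every die $x=r+Zv\in\Delta_n$ satisfies $\mathrm{dist}(x,S)\le(2+Z^2)\eta$.*

*Proof.* Let $u$ be as in Lemma 3.3. Suppose first that $|Z|\cdot\|v-u\|_1\le\eta$. The point $z=\tilde r+Zu$ lies in $\tilde r+\mathrm{Span}(w)$, and $\|x-z\|_1\le\epsilon+\eta\le2\eta$. Because $x\in\Delta_n$, the same inequality shows that $z\in S$.

Otherwise $\eta<|Z|\cdot\|v-u\|_1$. Multiplying by $|Z|\cdot\|v\|_1/\eta$ and applying Lemma 3.3 gives $|Z|\cdot\|v\|_1\le Z^2\eta$. Hence $\|x-\tilde r\|_1\le\epsilon+Z^2\eta$, which suffices because $\tilde r\in S$. ∎

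By convexity, every point of $S$ is within $\ell_1$ distance $3\eta$ of $[\tilde p,\tilde q]$. Lemma 3.4 therefore gives
$$\mathrm E_{x\sim\boldsymbol\theta}\bigl[\mathrm{dist}(x,[\tilde p,\tilde q])\bigr]\ \le\ \bigl(5+\mathrm E[Z^2]\bigr)\eta\ =\ 6\eta\ =\ W .$$
Together with Proposition 2.1, this proves Theorem 1.1. ∎

## A Proofs from Section 3

*Proof of Lemma 3.1.* Hoeffding's inequality [8] states that the average of $m$ independent variables with values in $[-1,1]$ exceeds its mean by more than $t>0$ with probability at most $e^{-mt^2/2}$.

Fix $s,y\in\{\pm1\}^n$. Then $s^T\tilde My$ is the average of $s_iy_j$ over the $m$ observed pairs $(i,j)$, and its mean is $s^TMy$. A union bound over the $4^n$ choices of $s,y$ gives
$$\Pr\bigl[\|\tilde M-M\|>\epsilon/3\bigr]\le4^ne^{-m\epsilon^2/18}\le\delta/2 .$$
Outside this event, $\|\tilde r-r\|_1=\|(\tilde M-M)\mathbf 1\|_1\le\epsilon/3$. Each of the three terms on the right side of
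$$\tilde C-vv^T=(\tilde M-M)-(\tilde r-r)\tilde r^T-r(\tilde r-r)^T$$
then has norm at most $\epsilon/3$. ∎

*Proof of Lemma 3.2.* We may assume that $A\ne0$. Let $\Gamma$ be the maximum of $\sum_{i,j}A_{ij}\langle a_i,b_j\rangle$ over unit vectors $a_1,\dots,a_n,b_1,\dots,b_n\in\mathbb R^{2n}$. Unit vectors in any other real inner product space do no better, since they span at most $2n$ dimensions. Choosing all the vectors on one line shows that $\Gamma\ge\|A\|$, and $\|A\|\ge\max_{i,j}|A_{ij}|$.

This maximization is a semidefinite program in the Gram matrix. Unit vectors of value at least $\Gamma-\gamma$ can therefore be computed in time polynomial in the size of $A$ and in $\log(1/\gamma)$ [6]. Taking $\gamma=\frac1{100}\max_{i,j}|A_{ij}|$, we obtain $a_i,b_j$ of value at least $0.99\,\Gamma$.

Draw a standard Gaussian vector $g\in\mathbb R^{2n}$, and put $s_i=\mathrm{sgn}\langle g,a_i\rangle$ and $y_j=\mathrm{sgn}\langle g,b_j\rangle$. For a unit vector $a$, define the random variable $h_a$ by
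$$\sqrt{\pi/2}\;\mathrm{sgn}\langle g,a\rangle=\langle g,a\rangle+h_a .$$
We have $\mathrm E|\langle g,a\rangle|=\sqrt{2/\pi}$, and the component of $g$ orthogonal to $a$ is centered and independent of $\langle g,a\rangle$. Hence $\mathrm E[h_a\,g]=a-a=0$. For unit vectors $a,b$ the cross terms therefore vanish, and
$$\tfrac\pi2\,\mathrm E\bigl[\mathrm{sgn}\langle g,a\rangle\,\mathrm{sgn}\langle g,b\rangle\bigr]=\langle a,b\rangle+\mathrm E[h_ah_b]. \tag{2}$$
Setting $b=a$ gives $\mathrm E[h_a^2]=\frac\pi2-1$. So the variables $-h_{a_i}$ and $h_{b_j}$ are vectors of squared length $\frac\pi2-1$ in $L^2$, and the definition of $\Gamma$ gives
$$-\sum_{i,j}A_{ij}\,\mathrm E[h_{a_i}h_{b_j}]\le\Bigl(\frac\pi2-1\Bigr)\Gamma .$$
Summing Equation (2) with the weights $A_{ij}$, we get
$$\mathrm E\|Ay\|_1\ \ge\ \mathrm E[s^TAy]\ \ge\ \frac2\pi\Bigl(0.99-\frac\pi2+1\Bigr)\Gamma\ \ge\ \frac14\|A\| .$$
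Since $\|Ay\|_1\le\|A\|$ always, the event $\|Ay\|_1\ge\frac15\|A\|$ has probability at least $\frac14-\frac15=\frac1{20}$. Repeat with $\lceil20\ln(2/\delta)\rceil$ independent choices of $g$, and keep the $y$ with the largest $\|Ay\|_1$. This fails with probability at most $\delta/2$. ∎
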